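\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dt}{\,\mathrm{d}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large Sub-asymptotic tail dependence of the exponential factor copula model: a short proof and a corrected rate}

\vskip 5mm
Claude. Autonomous unpublished manuscript

\vskip 6mm
{\large\bf Abstract}
\end{center}

\noindent To describe how extremal dependence weakens with the threshold in the exponential factor copula model, Castro-Camilo and Huser gave an expansion of the conditional exceedance probability $\chi_h(u)$ around its limit $\chi_h$, and deduced from it a rate of convergence. We show that the expansion is valid but that the rate is false: the term taken to be dominant cancels against another term. A single change of variables gives an exact formula for $\chi_h(u)$, from which the correct rate and its constant follow in a few lines. The same formula yields the original expansion, and shows that $\chi_h(u)$ decreases strictly to $\chi_h$. The proof of the rate requires neither the closed form of the bivariate distribution function nor an expansion of the quantile function.

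\vskip 4mm
\noindent{\bf Keywords:} convergence rate, factor copula model, spatial extremes, tail dependence.

\section{Introduction}\label{sec:intro}

The risk of flooding in a region depends on how often heavy precipitation affects several sites at once. For two sites at distance $h$, with observations $Y_j\sim F_j$, a standard summary is
\begin{equation}\label{eq:chi}
\chi_h(u)=\Pr\{F_1(Y_1)>u\mid F_2(Y_2)>u\},\qquad \chi_h=\lim_{u\to1}\chi_h(u).
\end{equation}
Estimates of $\chi_h(u)$ from environmental data often decrease with $u$, whereas generalized Pareto models make it constant at high levels \citep{RSW}. This has led to sub-asymptotic models, for which one needs to know both $\chi_h$ and the size of $\chi_h(u)-\chi_h$.

One such model adds a common exponential variable to a Gaussian process. \citet{KHG} introduced it, computed $\chi_h$, and showed that its extreme-value limit is that of \citet{HR}; see also \citet{KJLG}, and \citet{DGO} for a recent treatment of Gaussian mixtures. After exponentiation the model is a random scale construction, so $\chi_h$ can also be obtained from the lemma of \citet{Breiman}, as in \citet[Proposition~1]{EOW}. These limit results give no rate. \citet[Proposition~3]{HW} found the rate for a related model in which the Gaussian margins are replaced by exponential ones. There, $\chi_h(u)-\chi_h$ is asymptotically a positive multiple of a power of $1-u$.

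For the exponential factor model itself, the only earlier treatment of the rate that we know is Proposition~1 of \citet{CH}, the main theoretical result of their study of U.S. precipitation.\footnote{We refer throughout to the March 2019 version of arXiv:1710.00875, and have not compared it with the journal version. Numbered results in the other cited papers also follow the arXiv versions.} Their proof derives the joint distribution function in closed form, expands the marginal distribution and its quantile function in two lemmas, and splits $\chi_h(u)-\chi_h$ into three terms. It ends by declaring one of these terms dominant. That last step is incorrect, and the resulting rate has the wrong sign and the wrong order. The proposition therefore cannot be proved as printed.

Our contributions are a short proof of the correct rate, a proof of the remaining assertions of that proposition (with one sign misprint corrected), and a disproof of its final assertion. We work with the probability that \emph{both} sites exceed the threshold, rather than with the distribution function, so that the terms that cancel never appear. Reducing this probability to the tail of a minimum and conditioning on the common factor are standard steps, used by \citet{HW} and \citet{EOW}. As in \citet{HW}, the rate turns out to be set by the second-order term of the marginal tail. What we add is to keep the remainders exact and to write them as integrals against one weight, which makes them easy to compare.

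In Section~\ref{sec:model}, we recall the model, state the results, and locate the error. Section~\ref{sec:conclusion} contains some remarks. The exact formula is derived in Appendix~\ref{app:exact}, and the propositions are proved in Appendix~\ref{app:tail}.

\section{Tail dependence of factor copulas}\label{sec:model}

\subsection{The exponential factor copula model}

At two sites a distance $h$ apart, the model is the copula of
\begin{equation}\label{eq:model}
W_j=Z_j+V,\qquad j=1,2,
\end{equation}
where $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho=\rho(h)$, and $V$ is an independent exponential variable with rate $0<\lambda<\infty$. We assume $-1\le\rho<1$, which includes the range $0<\rho<1$ in the statement of \citet{CH}. If $\rho=1$, then $\chi_h(u)\equiv1$.

Let $\phi$, $\Phi$ and $\Pb=1-\Phi$ be the standard normal density, distribution function and survivor function, and put $b=\{(1-\rho)/2\}^{1/2}$. The common distribution function of $W_1$ and $W_2$ is continuous and strictly increasing. We denote its $u$-quantile by $z=z(u)$, so that $z\to\infty$ as $u\to1$, and \eqref{eq:chi} becomes
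\[
\chi_h(u)=\frac{\Pr\{\min(W_1,W_2)>z\}}{\Pr(W_1>z)}.
\]
The symbol $\sim$ between two functions means that their ratio tends to one.

\subsection{The rate of convergence}

Proposition~\ref{prop:rate} is the main result. The value of the limit is due to \citet{KHG}; we rederive it to keep the paper self-contained. All proofs are in Appendix~\ref{app:tail}.

\begin{proposition}\label{prop:rate}
In Model~\eqref{eq:model}, the limit $\chi_h$ equals $2\Pb(\lambda b)$, and
\begin{equation}\label{eq:rate}
\chi_h(u)-\chi_h\sim\lambda\chi_h\,\frac{\phi(z-\lambda)}{z^2},\qquad u\to1.
\end{equation}
\end{proposition}

The expansion of \citet{CH} involves three functions, defined in their Appendix~B. In probabilistic notation they are
\begin{gather*}
f(u)=\frac{\Pr\{\max(Z_1,Z_2)>z\}}{1-u},\qquad
s(u)=z+\frac{\log(1-u)}{\lambda}-\frac{\lambda}{2},\\
k(u)=\Pr(N_2>z-\lambda\mid N_1\le\lambda b),
\end{gather*}
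where $(N_1,N_2)$ is standard bivariate normal with correlation $-b$. Parts (i) and (ii) below are the valid assertions of their proposition, and part (iii) replaces its conclusion.

\begin{proposition}\label{prop:expansion}
In Model~\eqref{eq:model}, the following hold as $u\to1$.
\begin{enumerate}
\item[(i)] The quantile satisfies $z=-\lambda^{-1}\log(1-u)+\lambda/2+o(1)$, and
\[
f(u)\sim\frac{2\phi(z)}{(1-u)z},\qquad
s(u)\sim-\frac{\phi(z)}{(1-u)z(z-\lambda)},\qquad
k(u)\sim\frac{2\phi(z-\lambda)}{(2-\chi_h)(z-\lambda)}.
\]
\item[(ii)] $\chi_h(u)-\chi_h=-f(u)+(2-\chi_h)\{\lambda s(u)+k(u)\}\{1+o(1)\}$.
\item[(iii)] $\chi_h(u)-\chi_h\sim\lambda\chi_h f(u)/(2z)$.
\end{enumerate}
\end{proposition}

The minus sign in the equivalent of $s(u)$ appears in the original proof but not in the original statement. Part (ii) holds with either sign. The substantial discrepancy is the final assertion of \citet{CH}, namely
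\begin{equation}\label{eq:false}
\chi_h(u)-\chi_h=-f(u)\{1+o(1)\}.
\end{equation}
By (iii), the ratio $\{\chi_h(u)-\chi_h\}/f(u)$ tends to $0$, not to $-1$. Thus \eqref{eq:false} \emph{is false for every admissible $\lambda$ and $\rho$}. It was obtained by neglecting $k(u)$ in comparison with $f(u)$. However, $\phi(z)/(1-u)\sim\phi(z-\lambda)$, as we show in \eqref{eq:bridge}, so $(2-\chi_h)k(u)\sim f(u)$. These two terms cancel to first order in (ii), which therefore does not determine the rate.

The qualitative conclusion drawn by \citet{CH}, that convergence is faster for smaller $\lambda$, remains correct. Put $L=-\log(1-u)$, so that $z-\lambda=L/\lambda-\lambda/2+s(u)$. Since $z\,s(u)\to0$ by \eqref{eq:s}, the rate \eqref{eq:rate} can be written as
\[
\chi_h(u)-\chi_h\sim\frac{\lambda^3\chi_h}{L^2}\,\phi\Big(\frac{L}{\lambda}-\frac{\lambda}{2}\Big),
\]
and the logarithm of the right-hand side is equivalent to $-L^2/(2\lambda^2)$.

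\subsection{Behavior at finite thresholds}

The next result is not needed for the previous ones. It shows that the sign in \eqref{eq:false} is wrong at every level, and it gives explicit bounds.

\begin{proposition}\label{prop:finite}
In Model~\eqref{eq:model} with $|\rho|<1$, the function $\chi_h(u)$ is strictly decreasing on $(0,1)$. Moreover, with $a=\{(1-\rho)/(1+\rho)\}^{1/2}$ and $\eps=\Pb(z-\lambda)-e^{\lambda z-\lambda^2/2}\,\Pb(z)$,
\[
\{\chi_h-2\Pb(az)\}\frac{\eps}{1-\eps}<\chi_h(u)-\chi_h<\chi_h\frac{\eps}{1-\eps},\qquad 0<u<1.
\]
\end{proposition}

For example, take $\lambda=1$, $\rho=0$ and $z=4$, which corresponds to $u\approx0.97$. Both bounds are approximately $1.44\times10^{-4}$ and the right-hand side of \eqref{eq:rate} is about $1.33\times10^{-4}$, whereas $-f(u)\approx-2.10\times10^{-3}$.

\section{Concluding remarks}\label{sec:conclusion}

The rate \eqref{eq:rate} comes from the margins. Both the joint and the marginal tail are exponential up to a remainder, and the joint remainder is negligible because Gaussian vectors are tail-independent. This explains why $\rho$ enters \eqref{eq:rate} only through the factor $\chi_h$. The argument is not specific to pairs. For $D$ sites with at least one correlation below one, replace $\min(Z_1,Z_2)$ in the appendices by $M=\min(Z_1,\ldots,Z_D)$. Then \eqref{eq:rate} holds for the conditional probability that all sites exceed $z$ given that the first does, with limit $\E(e^{\lambda M-\lambda^2/2})$.

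The likelihood method and the data analysis of \citet{CH} do not rely on \eqref{eq:false}. Their motivation for the model, that $\chi_h(u)$ decreases to a positive limit, is confirmed by Propositions~\ref{prop:rate} and~\ref{prop:finite}.

\appendix

\section{An exact expression for $\chi_h(u)$}\label{app:exact}

Let $M=\min(Z_1,Z_2)$ and $m=\E(e^{\lambda M-\lambda^2/2})$, so that $0<m\le1$. Define
\begin{gather*}
p(t)=\lambda e^{\lambda t-\lambda^2/2}\,\Pb(t),\qquad c(t)=\Pr(M>t)/\Pb(t),\\
\eps=\int_z^\infty p(t)\dt t,\qquad \eta=\int_z^\infty c(t)p(t)\dt t.
\end{gather*}
Integration by parts shows that this $\eps$ is the one in Proposition~\ref{prop:finite}.

\begin{lemma}\label{lem:exact}
For every $0<u<1$,
\begin{equation}\label{eq:exact}
(1-u)e^{\lambda z-\lambda^2/2}=1-\eps,\qquad
\chi_h(u)=\frac{m-\eta}{1-\eps}=m+\frac{m\eps-\eta}{1-\eps}.
\end{equation}
\end{lemma}

\begin{proof}
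Let $X$ be $Z_1$ or $M$. Conditioning on $V=v$ and substituting $t=z-v$ gives
\begin{equation}\label{eq:key}
e^{\lambda z}\Pr(X+V>z)=\int_{-\infty}^z\lambda e^{\lambda t}\Pr(X>t)\dt t.
\end{equation}
By Tonelli's theorem, the same integral over the whole line equals $\E(e^{\lambda X})$. After multiplication by $e^{-\lambda^2/2}$, the right-hand side of \eqref{eq:key} is therefore $1-\eps$ for $X=Z_1$, and $m-\eta$ for $X=M$. Since $M+V=\min(W_1,W_2)$, the ratio of the second to the first is $\chi_h(u)$.
\end{proof}

\section{Tail behavior of the model}\label{app:tail}

We use the identity $e^{\lambda t-\lambda^2/2}\phi(t)=\phi(t-\lambda)$ and the first-order Mills ratio $\Pb(t)\sim\phi(t)/t$, $t\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
As $t\to\infty$, we have $p(t)\sim\lambda\phi(t-\lambda)/t$, which is equivalent to minus the derivative of $\lambda\phi(t-\lambda)/t^2$. By l'H\^opital's rule,
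\begin{equation}\label{eq:eps}
\eps\sim\lambda\phi(z-\lambda)/z^2.
\end{equation}
Next, $M\le(Z_1+Z_2)/2$, a centered normal variable with variance $(1+\rho)/2<1$. Hence $c(t)\to0$, which is the classical tail independence of the Gaussian law \citep{Sibuya}, and so $\eta=o(\eps)$. Now \eqref{eq:exact} gives $\chi_h=m$ and $\chi_h(u)-\chi_h\sim\chi_h\eps$. This proves \eqref{eq:rate}.

To evaluate the limit, note that $m=2\,\E(e^{\lambda Z_1-\lambda^2/2}\,\mathbf 1\{Z_1<Z_2\})$ by symmetry. Weighting by $e^{\lambda Z_1-\lambda^2/2}$ shifts the mean of $(Z_1,Z_2)$ to $(\lambda,\lambda\rho)$ and preserves its covariance. Under the weighted law, $Z_1-Z_2$ is normal with mean $2\lambda b^2$ and variance $4b^2$. Thus $m=2\Pb(\lambda b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
The first identity in \eqref{eq:exact}, together with \eqref{eq:eps}, gives
\begin{equation}\label{eq:bridge}
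\frac{\phi(z)}{1-u}=\frac{\phi(z-\lambda)}{1-\eps}\sim\phi(z-\lambda)
\end{equation}
and
\begin{equation}\label{eq:s}
s(u)=\lambda^{-1}\log(1-\eps)\sim-\phi(z-\lambda)/z^2.
\end{equation}
These prove the assertions on $z$ and $s(u)$. By inclusion--exclusion,
\[
f(u)=\frac{\{2-c(z)\}\Pb(z)}{1-u}\sim\frac{2\phi(z)}{(1-u)z}\sim\frac{2\phi(z-\lambda)}{z}.
\]
Given $N_2=y$, the variable $N_1$ is normal with mean $-by$ and variance $1-b^2$. As $b>0$, it follows that $\Pr(N_1\le\lambda b\mid N_2=y)\to1$ as $y\to\infty$. Since $2-\chi_h=2\Phi(\lambda b)$,
\[
(2-\chi_h)k(u)=2\Pr(N_1\le\lambda b,\;N_2>z-\lambda)\sim2\Pb(z-\lambda)\sim\frac{2\phi(z-\lambda)}{z-\lambda}\sim f(u).
\]
This completes (i). Dividing \eqref{eq:rate} by $f(u)\sim2\phi(z-\lambda)/z$ gives (iii). Finally, both $\chi_h(u)-\chi_h$ and $s(u)$ are $o\{f(u)\}$, so
\[
\chi_h(u)-\chi_h+f(u)\sim f(u)\sim(2-\chi_h)\{\lambda s(u)+k(u)\},
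\]
which is (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We have $\Pr(Z_2>x\mid Z_1=x)=\Pb(ax)$. By symmetry, this gives the well-known law of the minimum \citep{Roberts},
\[
\Pr(M>t)=2\Pr(t<Z_1<Z_2)=\int_t^\infty2\Pb(ax)\phi(x)\dt x.
\]
Thus $c(t)$ is a weighted average, over $x>t$, of the strictly decreasing function $2\Pb(ax)$. Consequently $0<c(t)<2\Pb(at)$, and
\[
c'(t)=\{c(t)-2\Pb(at)\}\,\phi(t)/\Pb(t)<0.
\]
By \eqref{eq:key}, $\chi_h(u)$ is in turn the average of $c(t)$ over $t<z$ with weight $p(t)$. Hence $\chi_h(u)>c(z)$, and its derivative with respect to $z$ is $\{c(z)-\chi_h(u)\}p(z)/(1-\eps)<0$. The bounds follow from \eqref{eq:exact} and $0<\eta<c(z)\eps<2\Pb(az)\eps$.
\end{proof}

\end{document}
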